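\documentclass{amsart}
\usepackage{amssymb,amsmath}
\usepackage[shortlabels]{enumitem}
\usepackage[letterpaper,margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\sm}{\smallsetminus}
\newcommand{\pth}[3]{#1\text{--}#2\text{--}#3}

\begin{document}

\title{Nerves for Which Local Obstructions Decide Convexity of Neural Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A neural code is convex if it records the regions cut out by convex open sets. Convex codes have no local obstructions. Ahmed et al.\ proved the converse for codes with four maximal codewords whose nerve is one of 15 simplicial complexes. We study the same question for any number of maximal codewords, and call a nerve \emph{tame} if the converse holds for all codes with that nerve. We show that in a tame nerve every free facet has at most three vertices and no free triangle lies in a $4$-clique. This condition is also sufficient, provided that no free triangle both meets another free triangle and is joined at all three vertices to a connected set of outside vertices. It follows that the largest minor-closed class of tame nerves has a single excluded minor. On at most five vertices, the condition is sufficient with exactly one exception. Finally, we determine which minimal codes with four maximal codewords are convex, for all 20 nerves.

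\vspace{.1in}
\noindent{\bf Keywords:} Neural code, convex, nerve, local obstruction, excluded minor

\vspace{.1in}
\noindent{\bf MSC Codes:} 05E45, 52A20, 92C20
\end{abstract}

\maketitle

\section{Introduction}

A \emph{place cell} is a neuron that is active when an animal is in a particular region, and these regions are observed to be roughly convex. The sets of cells that can be active together form a \emph{neural code}. This leads to the problem of recognizing the \emph{convex} codes, those that arise from convex open subsets of a Euclidean space.

Two general results frame the problem. A convex code has no \emph{local obstructions}~\cite{Giusti,Curto}, and a code containing all intersections of its maximal codewords is convex~\cite{Cruz}. Johnston, Shiu, and Spinner showed that a code with at most three maximal codewords and no local obstructions is convex~\cite{JSS}. With four maximal codewords this fails~\cite{LSW}, for a reason later developed into the theories of sunflowers~\cite{sunflower} and wheels~\cite{wheels}.

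The work closest to ours is that of Ahmed, Crepeau, Flores, Isekenegbe, Perez, and Shiu~\cite{Ahmed}. Motivated by a conjecture of Jeffs, they sorted the codes with four maximal codewords by the \emph{nerve} of those codewords. There are 20 nerves, labeled L9 to L28. Call a simplicial complex \emph{tame} if every code with that nerve and no local obstructions is convex. The main theorem of~\cite{Ahmed} says that L9 to L23 are tame. The same article shows that complexes with no $2$-simplices are tame. It also classifies the convex minimal codes whose nerve is the non-tame complex L24, which consists of a filled triangle and a fourth vertex joined to it by three edges.

We extend that main theorem to any number of maximal codewords. Theorem~\ref{thm:main} gives a condition $(*)$ that every tame complex satisfies, and proves it sufficient under a restriction on overlapping triangles. In particular, every complex with no L24 minor is tame, and no larger minor-closed class has this property (Corollary~\ref{cor:main}). We then find all tame complexes on at most five vertices (Theorem~\ref{thm:five}). Lastly, we extend the classification of minimal codes from L24 to all nerves on four vertices (Theorem~\ref{thm:four}). Table~\ref{tab:summary} collects these results. We do not characterize all tame complexes on six or more vertices, nor all convex non-minimal codes with four maximal codewords.

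\begin{table}[ht]
\begin{tabular}{|lll|}\hline
Case & Criterion & Result\\ \hline
Nerves with no L24 minor & Always tame & Corollary~\ref{cor:main}\\
Nerves with disjoint free triangles & Tame $\Leftrightarrow$ $(*)$ & Corollary~\ref{cor:main}\\
Nerves on at most 5 vertices & Tame $\Leftrightarrow$ $(*)$, with one exception & Theorem~\ref{thm:five}\\
Minimal codes, 4 maximal codewords & Convex $\Leftrightarrow$ $e\le4$ or max-intersection-complete & Theorem~\ref{thm:four}\\ \hline
\end{tabular}
\medskip
\caption{Main results. The first two rows allow any number of maximal codewords. Condition $(*)$ and the number $e$ are defined at the start of Section~\ref{sec:results}.}
\label{tab:summary}
\end{table}

Section~\ref{sec:prelim} recalls the background and restates convexity in terms of sets of maximal codewords. Section~\ref{sec:results} contains the theorems and their proofs, and Section~\ref{sec:discussion} describes their limits.

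\section{Preliminaries}\label{sec:prelim}

We review codes and the known criteria (Section~\ref{sec:codes}), fix terminology for nerves (Section~\ref{sec:nerves}), and introduce patterns and their models (Section~\ref{sec:patterns}). Small sets are written as strings, so $abc=\{a,b,c\}$ and $a=\{a\}$.

\subsection{Neural codes and criteria for convexity}\label{sec:codes}

A \emph{code} $\C$ is a family of subsets of $[n]$, called \emph{codewords}. We assume that $\C$ contains $\varnothing$ and some nonempty codeword. It is \emph{convex} if there are convex open sets $U_1,\dots,U_n$ in some $\R^d$ such that the sets $\{i:x\in U_i\}$, for $x\in\R^d$, are exactly the codewords.

Let $\Delta(\C)$ be the simplicial complex of all subsets of codewords. A nonempty face of $\Delta(\C)$ is \emph{mandatory} if its link is not contractible, and $\C$ has a \emph{local obstruction} if it omits a mandatory face. It is \emph{minimal} if its nonempty codewords are exactly the mandatory faces, which include the maximal codewords. It is \emph{max-intersection-complete} if it contains every intersection of maximal codewords.

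\begin{lemma}[Prior results]\label{lem:prior}
Let $\C$ be a code.
\begin{enumerate}[(a)]
\item If $\C$ is convex, then it has no local obstructions~\cite{Giusti,Curto}.
\item Each mandatory face is an intersection of one or more maximal codewords~\cite[Lemma~1.4]{Curto}.
\item If $\C$ is convex and $\C\subseteq\mathcal D\subseteq\Delta(\C)$, then $\mathcal D$ is convex~\cite[Theorem~1.3]{Cruz}.
\item If $\C$ is max-intersection-complete, then it is convex~\cite[Theorem~1.2]{Cruz}.
\end{enumerate}
\end{lemma}

We also use the nerve lemma: a compact polyhedron is homotopy equivalent to the nerve of any finite cover by open sets, or by subcomplexes, whose nonempty intersections are all contractible.

\subsection{Nerves}\label{sec:nerves}

Index the maximal codewords of $\C$ as $F_v$, for $v\in V$, and put $F_A=\bigcap_{v\in A}F_v$. The \emph{nerve} of $\C$ is the complex on $V$ whose nonempty faces are the sets $A$ with $F_A\ne\varnothing$.

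\begin{defn}\label{def:nerve}
Let $\N$ be a simplicial complex. Adjacency and connectedness refer to its $1$-skeleton.
\begin{enumerate}
\item A facet $T$ is \emph{free} if, for some $b\in T$, the set $T\sm b$ lies in no other facet. A \emph{free triangle} is a free facet with three vertices.
\item Let $T$ be a face with three vertices. A \emph{tripod} of $T$ is a connected set of vertices, disjoint from $T$, that contains a neighbor of each vertex of $T$. An \emph{apex} of $T$ is a tripod with one vertex.
\item A \emph{minor} of $\N$ is a complex obtained by repeatedly passing to a subcomplex or contracting an edge. To contract an edge is to take the image under the map that identifies its endpoints.
\end{enumerate}
\end{defn}

A triangle with an apex gives a subcomplex L24, and a triangle with a tripod gives an L24 minor. On at most four vertices, every tripod is an apex.

\subsection{Patterns and models}\label{sec:patterns}

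\begin{defn}
A \emph{pattern} on a finite set $V$ is a family $L$ of nonempty subsets of $V$, called \emph{members}, that contains all singletons and is closed under nonempty intersections. Some members of size at least two may be marked as \emph{gaps}. The \emph{nerve} of $L$ is the complex of all subsets of members. For $A\in L$, let $K_A$ be the complex generated by the members properly contained in $A$. For $U\subseteq V$, let $L[U]$ consist of the members contained in $U$, with the same marks.
\end{defn}

For a code $\C$ and a set $\sigma$ of neurons, let $V(\sigma)=\{v:\sigma\subseteq F_v\}$. The \emph{pattern of $\C$} is
\[
L(\C)=\{V(\sigma):\varnothing\ne\sigma\in\Delta(\C)\},
\]
where $A$ is a gap if $F_A\notin\C$. This is a pattern because $V(F_v)=v$ and $V(\sigma)\cap V(\sigma')=V(\sigma\cup\sigma')$. Its nerve is the nerve of $\C$. Since $V(F_A)=A$ for each member $A$, the map $A\mapsto F_A$ is an inclusion-reversing bijection from $L(\C)$ to the nonempty intersections of maximal codewords. Thus the gaps record the intersections that $\C$ omits.

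\begin{lemma}\label{lem:dictionary}
\leavevmode
\begin{enumerate}[(a)]
\item A code has no local obstructions if and only if $K_A$ is contractible for every gap $A$ of its pattern.
\item Every pattern is the pattern of a code whose nonempty codewords are all intersections of maximal codewords.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $A$ be a member with $|A|\ge2$. The link of $F_A$ has facets $F_v\sm F_A$, for $v\in A$. Those indexed by $B\subseteq A$ intersect exactly when $F_B\supsetneq F_A$, that is, when $B\in K_A$. So the link is homotopy equivalent to $K_A$, as in~\cite{LSW}. Now (a) follows from Lemma~\ref{lem:prior}(b).

For (b), use the members of $L$ as neurons. Take as codewords $\varnothing$ and the sets $F_Q=\{A\in L:Q\subseteq A\}$, for the members $Q$ that are not gaps. The maximal codewords are the $F_v$, and $V(\sigma)=\bigcap_{A\in\sigma}A$. Hence the pattern is $L$.
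\end{proof}

If $|A|=2$, then $K_A$ is not contractible. If $|A|=3$, then $K_A$ is contractible exactly when two of the three pairs in $A$ are members and the third is not. This is the Path-of-Facets Condition of~\cite{JSS}. We call a gap $abc$ a \emph{path}, written $\pth abc$, if $ab,bc\in L$ and $ac\notin L$. It has \emph{middle} $b$, \emph{ends} $a$ and $c$, and \emph{chord} $ac$. By closure under intersections, every member containing $a$ and $c$ contains $b$.

\begin{ex}
Consider the code $\{\mathbf{123},\mathbf{1246},\mathbf{145},\mathbf{356},12,14,3,5,6,\varnothing\}$ of~\cite{Ahmed}, and index its maximal codewords (in boldface) by $a,b,c,d$ in order. The members other than singletons are $ab,bc,ad,bd,cd$, and $abc$. The only gap is $\pth abc$, and $d$ is an apex of it.
\end{ex}

\begin{defn}
A \emph{model} of a pattern $L$ is a family of nonempty convex open sets $W_A$, for $A\in L$, in a Euclidean space such that:
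\begin{enumerate}[(M1)]
\item $W_A\cap W_B=W_{A\cap B}$ for all $A,B\in L$, where $W_\varnothing=\varnothing$;
\item for every gap $A$, the set $W_A$ is the union of the $W_B$ with $B\subsetneq A$.
\end{enumerate}
\end{defn}

\begin{lemma}\label{lem:model}
If $L(\C)$ has a model, then $\C$ is convex. The converse holds when every nonempty codeword of $\C$ is an intersection of maximal codewords.
\end{lemma}

\begin{proof}
Given a model, put $U_i=W_{V(i)}$. For a point $x$ in the union of the model, (M1) gives a smallest member $Q$ with $x\in W_Q$, and by (M2) it is not a gap. The codeword of $x$ is $\{i:Q\subseteq V(i)\}=F_Q\in\C$. Points of $W_v$ have codeword $F_v$. So the $U_i$ realize a subcode of $\C$ with the same maximal codewords, and Lemma~\ref{lem:prior}(c) applies.

Conversely, given a realization, put $W_A=\bigcap_{i\in F_A}U_i$. For $Q\in L(\C)$, a point with codeword $F_Q$ lies in $W_A$ exactly when $Q\subseteq A$. A point with empty codeword lies in no $W_A$. If there are no other codewords, then (M1) and (M2) follow.
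\end{proof}

\section{Results}\label{sec:results}

Our criterion for a complex $\N$ is the following:
\begin{equation}
\text{every free facet has at most three vertices, and no free triangle has an apex.}\tag{$*$}
\end{equation}

\begin{thm}[Main result]\label{thm:main}
Let $\N$ be a simplicial complex on any finite number of vertices.
\begin{enumerate}
\item If $\N$ is tame, then it satisfies $(*)$.
\item Assume that $\N$ satisfies $(*)$, and that every free triangle with a tripod is disjoint from all other free triangles. Then a code with nerve $\N$ is convex if and only if it has no local obstructions.
\end{enumerate}
\end{thm}

\begin{cor}\label{cor:main}
\leavevmode
\begin{enumerate}[(a)]
\item A complex and all of its minors are tame if and only if it has no L24 minor.
\item A complex whose free triangles are pairwise disjoint is tame if and only if it satisfies $(*)$.
\item The tame complexes on four vertices are L9 to L23, together with the boundary L27 of a tetrahedron.
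\end{enumerate}
\end{cor}

\begin{proof}
A complex with no L24 minor has no tripods, and hence no face with four vertices. So it is tame, and the same applies to its minors. On the other hand, L24 violates $(*)$. This proves (a), and (b) is immediate. On four vertices every tripod is an apex, so tameness is equivalent to $(*)$. The complexes L9 to L23 are those with no subcomplex L24. Of the other five, L24 to L26 have a free triangle with an apex, L27 has no free facet, and L28 is a solid tetrahedron.
\end{proof}

For instance, (a) covers every complex whose $1$-skeleton has no $K_4$ minor. Part (b) covers every complex with no $2$-dimensional facet. It also covers two disjoint filled triangles joined by a perfect matching, where both triangles have tripods.

The extra hypothesis in Theorem~\ref{thm:main}(2) cannot be dropped. Let $\B$ be the complex with facets $012$, $034$, $14$, and $23$. It satisfies $(*)$.

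\begin{thm}[Five maximal codewords]\label{thm:five}
A complex on at most five vertices is tame if and only if it satisfies $(*)$ and is not isomorphic to $\B$.
\end{thm}

For a code $\C$ with four maximal codewords, let $e=e(\C)$ count the pairs of maximal codewords whose intersection lies in no third one. This is the number of two-element members of $L(\C)$.

\begin{thm}[Four maximal codewords]\label{thm:four}
Let $\C$ have four maximal codewords and no local obstructions.
\begin{enumerate}
\item If $e(\C)\le4$, then $\C$ is convex.
\item Assume that $e(\C)\ge5$ and that every nonempty codeword is an intersection of maximal codewords, as is the case when $\C$ is minimal. Then $\C$ is convex if and only if it is max-intersection-complete.
\end{enumerate}
\end{thm}

Section~\ref{sec:obstructions} proves Theorem~\ref{thm:main}(1). Section~\ref{sec:walls} develops three ways to enlarge a model, and Section~\ref{sec:induction} combines them to prove Theorem~\ref{thm:main}(2). Theorems~\ref{thm:five} and~\ref{thm:four} are proven in Sections~\ref{sec:five} and~\ref{sec:four}.

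\subsection{Nerves that are not tame}\label{sec:obstructions}

The first lemma is a form of the argument behind~\cite[Lemma~3.2]{LSW} and Jeffs' sunflower theorem~\cite{sunflower}. For the case $k=2$, see also~\cite[Lemma~4.2]{Liu}.

\begin{lemma}\label{lem:support}
Let $B,A_1,\dots,A_k$ be members with $A_i\cap B=Q\ne\varnothing$ for all $i$. In any model, a point of $W_B$ in the convex hull of $W_{A_1}\cup\dots\cup W_{A_k}$ lies in $W_Q$.
\end{lemma}

\begin{proof}
Let $q\in W_B\sm W_Q$. A segment from a point of $W_Q$ to $q$ meets the boundary of $W_Q$ at a point $r\in W_B$. Choose an affine function $\ell$ that vanishes at $r$ and is positive on $W_Q$. Then $\ell(q)\le0$.

Let $y\in W_{A_i}$. Since $r$ is in the closure of $W_{A_i}$, the half-open segment $(r,y]$ lies in $W_{A_i}$. Its points near $r$ also lie in $W_B$, and hence in $W_Q$. Therefore $\ell(y)>0$. So $q$ is not in the convex hull.
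\end{proof}

\begin{lemma}\label{lem:nomodel}
Let $T$ be a gap of $L$, and let $b\in T$. Assume that the facets of $K_T$ are the sets $T\sm v$, for $v\in T\sm b$. Then $L$ has no model in either of the following cases:
\begin{enumerate}[(a)]
\item $|T|=3$, and some $d\notin T$ has $dv\in L$ for all $v\in T$;
\item $|T|\ge4$, and some $a\in T\sm b$ has $av\in L$ for all $v\in T\sm a$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose there is a model. Choose $p_v\in W_v$ for $v\in T\sm b$, and let $S\subseteq W_T$ be the convex hull of these points. The sets $S\cap W_{T\sm v}$ cover $S$, and $p_v$ lies in all of them except the one indexed by $v$. By the nerve lemma, their nerve is not the boundary of a simplex. So they have a common point $q$, and $q\in S\cap W_b$ by (M1).

In case (a), write $T=abc$. Lemma~\ref{lem:support}, with $B=bd$ and the members $ad$ and $cd$, gives $q\in W_d$. In case (b), take $B=ab$ and the members $av$ with $v\in T\sm ab$ to get $q\in W_a$. Either conclusion contradicts $q\in W_b$.
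\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(1)]
Let $T$ be a free facet violating $(*)$, with $T\sm b$ in no other facet. Let $L$ consist of all nonempty faces of $\N$ except $T\sm b$, and mark $T$ as the only gap. Since $T$ is the only face properly containing $T\sm b$, this is a pattern with nerve $\N$. The complex $K_T$ is a cone with vertex $b$, and $L$ has no model by Lemma~\ref{lem:nomodel}. Lemmas~\ref{lem:dictionary} and~\ref{lem:model} now give a non-convex code with nerve $\N$ and no local obstructions.
\end{proof}

\subsection{Three gluing lemmas}\label{sec:walls}

Ahmed et al.\ glue explicit realizations in the line and the plane~\cite{Ahmed}. To glue repeatedly, we need models that survive small perturbations. We build them in the simplex $\Sigma_V=\{x\in\R^V_{\ge0}:\sum_v x_v=1\}$, with vertices $\mathbf e_v$.

A \emph{wall} is a continuous concave function on $\Sigma_V$. Walls carry labels, and walls with different labels count as different. For a set $H$ of walls, ``$H>0$ at $x$'' means that every wall in $H$ is positive at $x$, and similarly for $H\ge0$.

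\begin{defn}
A \emph{wall system} for $L$ assigns a finite set $H_A$ of walls to each member $A$, so that for all $A,B\in L$ and $x\in\Sigma_V$:
\begin{enumerate}[(W1)]
\item $H_B\subseteq H_A$ if $A\subseteq B$, and $H_v>0$ at $\mathbf e_v$ for all $v\in V$;
\item if $H_A\cup H_B\ge0$ at $x$, then $A\cap B\ne\varnothing$ and $H_{A\cap B}\sm(H_A\cup H_B)>0$ at $x$;
\item if $A$ is a gap and $H_A\ge0$ at $x$, then $H_D\sm H_A>0$ at $x$ for some member $D\subsetneq A$.
\end{enumerate}
The system is \emph{covering} if at each $x\in\Sigma_V$ we have $H_A>0$ for some $A$.
\end{defn}

A wall system gives a model: let $W_A$ be the set of points in the relative interior of $\Sigma_V$ at which $H_A>0$. If the system is covering, the union of this model is convex. When convenient, we extend walls to $\R^V_{\ge0}$ by $h(tx)=th(x)$ for $t\ge0$. The extensions are continuous and concave, and (W2) and (W3) hold at every nonzero point.

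\begin{ex}[No gaps]\label{ex:base}
If $L$ has no gaps and $0<\varepsilon<1/|V|$, then $H_A=\{\varepsilon-x_v:v\notin A\}$ is a wall system. It is covering if $V\in L$. This is the construction of~\cite[Proposition~4.3]{Cruz}.
\end{ex}

\begin{lemma}[Gluing at a vertex]\label{lem:vertex}
Let $V=V'\cup V''$ with $V'\cap V''=b$. Assume that each member of $L$ lies in $V'$, lies in $V''$, or is a path with middle $b$. If $L[V']$ and $L[V'']$ have wall systems, then so does $L$. If both systems are covering, then $L$ has a covering system.
\end{lemma}

\begin{proof}
Let $\pi':V\to V'$ fix $V'$ and send all other vertices to $b$, and define $\pi''$ likewise. Both maps send members to members. We need two facts about members $A$ and $B$.

First, if $A\cap B=\varnothing$, then one of them omits $b$, and so lies in $V'\sm b$ or $V''\sm b$. Hence $A$ and $B$ have disjoint images under $\pi'$ or under $\pi''$.

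Second, if $A\cap B\ne\varnothing$, then $\pi'(A\cap B)=\pi'A\cap\pi'B$, and likewise for $\pi''$. This could fail only if $A$ and $B$ both met $V''$ while $A\cap B\subseteq V'\sm b$. But a member meeting both $V''$ and $V'\sm b$ contains $b$, so this does not happen.

Let $H'$ and $H''$ be the given systems. For $M>0$, let $\varphi':\R^V\to\R^{V'}$ be the linear map that fixes $\mathbf e_v$ for $v\in V'$ and sends the other $\mathbf e_v$ to $M\mathbf e_b$. Define $\varphi''$ likewise, and put
\[
H_A=\{h\circ\varphi':h\in H'_{\pi'A}\}\sqcup\{g\circ\varphi'':g\in H''_{\pi''A}\}.
\]
Condition (W1) is inherited, and (W2) follows from the two facts. Condition (W3) is inherited for gaps inside $V'$ or $V''$.

Take $M$ so large that $h\circ\varphi'+g\circ\varphi''$ is positive at every $\mathbf e_v$, for all $h\in H'_b$ and $g\in H''_b$. This is possible because $h$ and $g$ are positive at $\mathbf e_b$. By concavity these sums are positive on $\Sigma_V$. So for every $x$, either $H'_b>0$ at $\varphi'(x)$ or $H''_b>0$ at $\varphi''(x)$. For a path $\pth abc$ with $a\in V'$ and $c\in V''$, the walls in $H_{bc}\sm H_{abc}$ come from $H'_b$, and those in $H_{ab}\sm H_{abc}$ come from $H''_b$. This proves (W3) for the remaining gaps.

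Finally, suppose both systems are covering. If, say, $H''_b>0$ at $\varphi''(x)$, choose $A\subseteq V'$ with $H'_A>0$ at $\varphi'(x)$. Then $H_A>0$ at $x$.
\end{proof}

\begin{lemma}[Inserting a middle vertex]\label{lem:middle}
Let $\pth abc$ be a path of $L$ such that $b,ab,bc,abc$ are the only members containing $b$. Let $L'$ be the pattern obtained from $L[V\sm b]$ by adding the unmarked member $ac$. If $L'$ has a wall system, then so does $L$.
\end{lemma}

\begin{proof}
Note that $ac$ is a maximal member of $L'$. Let $H'$ be the given system. The compact convex sets $\{H'_a\ge0\}$ and $\{H'_c\ge0\}$ in $\Sigma_{V\sm b}$ are disjoint by (W2). Choose an affine function $f$ with $f<-1$ on the first and $f>1$ on the second. Let $q$ be the zero of $f$ on $[\mathbf e_a,\mathbf e_c]$, and let $\varphi:\Sigma_V\to\Sigma_{V\sm b}$ be the affine map that sends $\mathbf e_b$ to $q$ and fixes the other vertices.

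Put $\rho A=ac$ if $b\in A$, and $\rho A=A$ otherwise. Let $H_A$ consist of the compositions with $\varphi$ of
\[
\text{the walls in }H'_{\rho A},\qquad 1-f\ \text{ if }A\in\{a,ab,b\},\qquad 1+f\ \text{ if }A\in\{b,bc,c\}.
\]
The walls in $H'_{ac}$ are positive at $\mathbf e_a$ and $\mathbf e_c$, and hence at $q$. Condition (W1) follows.

For (W2), let $H_A\cup H_B\ge0$ at $x$, and put $y=\varphi(x)$. Then $D=\rho A\cap\rho B$ is nonempty, and $H'_D\sm(H'_{\rho A}\cup H'_{\rho B})>0$ at $y$. In particular $H'_D\ge0$ at $y$.
\begin{itemize}
\item If $D=ac$, then $b\in A\cap B$ and $H_{A\cap B}=H_A\cup H_B$.
\item If $D=a$, then $f(y)<-1$, so $A,B\notin\{b,bc,c\}$. Hence $A\cap B=a$, and its extra wall $1-f$ is positive. The case $D=c$ is symmetric.
\item Otherwise $b\notin A\cup B$, and $A\cap B=D$ has no extra wall.
\end{itemize}

Condition (W3) holds for $abc$ because one of $1\pm f$ is positive. For the other gaps it is inherited, since the extra wall of $a$ is positive wherever $H'_a\ge0$, and likewise for $c$.
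\end{proof}

The third lemma is the one that handles gaps with tripods. A path $\pth abc$ needs one arrangement of walls near the common neighbors of $a$ and $b$, and another near the common neighbors of $b$ and $c$. The two arrangements can be chosen close together, so a strictly concave term lets us pass from one to the other.

\begin{lemma}[Attaching a piece]\label{lem:attach}
Let $V=V'\sqcup Z$, and let $P$ and $Q$ be disjoint members of $L[V']$. Assume that:
\begin{enumerate}[(i)]
\item for every member $A$ meeting $Z$, the set $A\cap V'$ is empty or is a member equal to $P$, $Q$, or $P\cup Q$;
\item the gaps meeting $Z$ are pairwise disjoint paths contained in $Z$, and none has an apex in the nerve of $L$.
\end{enumerate}
If $L[V']$ has a wall system, then so does $L$.
\end{lemma}

\begin{proof}
{\bf Step 1: The walls.} Let $H'$ be the given system. Put $H'_\varnothing=H'_P\cup H'_Q$, and write $A'=A\cap V'$. By (i) and (W1),
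\begin{equation}\label{eq:trace}
H'_{A'\cap B'}=H'_{A'}\cup H'_{B'}\qquad\text{whenever $A$ and $B$ both meet $Z$.}
\end{equation}
Give each member $A$ the \emph{old walls} $h(x|_{V'})+\sum_{u\in Z}x_u$, for $h\in H'_{A'}$.

The \emph{new walls} depend on a number $\varepsilon>0$. For each $u\in Z$ that is not an end of a gap, give $A$ the wall $\varepsilon-x_u$ if $u\notin A$. For each gap $T=\pth abc$ in $Z$, give $A$ the walls
\begin{align*}
k_a&=\varepsilon\kappa-x_a+x_c&&\text{if }a\notin A,& m_a&=\varepsilon\tau^+(x)-x_a&&\text{if }a,b\notin A,\\
k_c&=\varepsilon\kappa-x_c+x_a&&\text{if }c\notin A,& m_c&=\varepsilon\tau^-(x)-x_c&&\text{if }b,c\notin A.
\end{align*}
The number $\kappa>0$ and the positive concave functions $\tau^\pm$ depend on $T$ but not on $\varepsilon$. They are chosen in Step~3. For any such choice, (W1) holds by~\eqref{eq:trace} and evaluation at the vertices.

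The rules for new walls make sense for every subset of $V$, including $\varnothing$. Suppose that a new wall is given to $A\cap B$ but to neither of the members $A$ and $B$. It must be $m_a$ or $m_c$ for some $T$, and the two cases are symmetric. If it is $m_a$, then one member, say $A$, contains $a$ but not $b$, while $B$ contains $b$ but not $a$. As $ac$ is a chord, $c\notin A$. Therefore:
\begin{equation}\label{eq:missing}
\begin{gathered}
m_c\in H_A,\qquad k_a\in H_B,\qquad A\cap B\cap T=\varnothing,\\
\text{and every vertex of $A\cap B$ is adjacent to both $a$ and $b$.}
\end{gathered}
\end{equation}

{\bf Step 2: The limit $\varepsilon=0$.} Let $Y_A\subseteq\Sigma_V$ be the compact set where $H_A\ge0$ when $\varepsilon$ is set to $0$, and put $Y_\varnothing=\varnothing$. These sets do not depend on $\kappa$ or $\tau^\pm$. We claim that $Y_A\cap Y_B\subseteq Y_{A\cap B}$, and that every old wall in $H_{A\cap B}\sm(H_A\cup H_B)$ is positive on $Y_A\cap Y_B$.

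Let $x\in Y_A\cap Y_B$. When $\varepsilon=0$ we have $m_a=m_c+k_a$ and $m_c=m_a+k_c$. So by~\eqref{eq:missing}, all new walls of $A\cap B$ are nonnegative at $x$. If $A\cap B$ meets $Z$, the claim follows from~\eqref{eq:trace}. Otherwise the new walls force $x\in\Sigma_{V'}$. There, (W2) for $H'$ rules out $H'_\varnothing\ge0$, so $A'$ and $B'$ are nonempty. Applying (W2) to $A'$ and $B'$ proves the claim.

{\bf Step 3: The choice of $\tau^\pm$.} Fix $T=\pth abc$ in $Z$. Let $Y^+$ be the union of the $Y_D$ over members $D$ that are disjoint from $T$ and consist of common neighbors of $a$ and $b$. Define $Y^-$ in the same way using $b$ and $c$. Since $T$ has no apex, members of the first kind are disjoint from members of the second kind. By Step~2, the compact sets $Y^+$ and $Y^-$ are disjoint.

Choose a smooth function $\theta$ on $\R^V$ with $\theta>1$ on $Y^+$ and $\theta<-1$ on $Y^-$. Put
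\[
\tau^\pm(x)=2-\|x\|^2\pm\kappa\theta(x).
\]
As $\theta$ and its Hessian are bounded on $\Sigma_V$, we can fix $\kappa>0$ so small that $\tau^\pm$ are positive and concave there. We then have
\begin{equation}\label{eq:identity}
m_a=m_c+k_a+\varepsilon\kappa(2\theta-1),\qquad m_c=m_a+k_c+\varepsilon\kappa(-2\theta-1).
\end{equation}

{\bf Step 4: The choice of $\varepsilon$.} By compactness, any given open neighborhood of $Y_A\cap Y_B$ contains $\{H_A\cup H_B\ge0\}$ once $\varepsilon$ is small enough. We use this finitely many times.

If $A\cap B=\varnothing$, take the empty neighborhood. Otherwise, consider a wall in $H_{A\cap B}\sm(H_A\cup H_B)$. If it is old, it is positive near $Y_A\cap Y_B$ by Step~2. If it is $m_a$, then $Y_A\cap Y_B\subseteq Y^+$ by~\eqref{eq:missing}. So for small $\varepsilon$ we have $\theta>1$ on $\{H_A\cup H_B\ge0\}$, and $m_a>0$ there by~\eqref{eq:missing} and~\eqref{eq:identity}. The wall $m_c$ is symmetric. This proves (W2).

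Let $A\subseteq V'$ be a gap. Then $Y_A\subseteq\Sigma_{V'}$, and for $D\subsetneq A$ the set $H_D\sm H_A$ contains only old walls. By (W3) for $H'$, the open sets $\{H_D\sm H_A>0\}$ cover $Y_A$. So they cover $\{H_A\ge0\}$ for small $\varepsilon$. For a gap $T=\pth abc$ in $Z$, we have $H_{ab}\sm H_T=\{k_c\}$ and $H_{bc}\sm H_T=\{k_a\}$, while $k_a+k_c=2\varepsilon\kappa>0$. This proves (W3).
\end{proof}

\subsection{Convexity for any number of maximal codewords}\label{sec:induction}

The next result constrains only the intersections that a code omits. Through Lemma~\ref{lem:model}, it therefore also applies to codes whose nerve is not tame.

\begin{prop}\label{prop:walls}
Let $L$ be a pattern with nerve $\N$. Assume that every gap is a path with no apex, and that every gap with a tripod is disjoint from all other gaps. Then $L$ has a wall system.
\end{prop}

\begin{proof}
We use induction on $|V|$. The hypotheses pass to each $L[U]$ and to the pattern $L'$ of Lemma~\ref{lem:middle}, because their nerves are subcomplexes of $\N$ and their gaps are paths of $L$ that remain paths.

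{\bf Case 1: Every gap has a tripod.} Then the gaps are pairwise disjoint. Add two isolated vertices $p$ and $q$, and apply Lemma~\ref{lem:attach} with $V'=\{p,q\}$ and $Z=V$, using Example~\ref{ex:base} on $V'$. Then restrict the walls to $\Sigma_V$.

{\bf Case 2: Some vertex of a gap $T=\pth abc$ has no neighbor outside $T$.} If it is $b$, apply Lemma~\ref{lem:middle}. If it is an end, say $c$, apply Lemma~\ref{lem:vertex} with $V'=V\sm c$ and $V''=bc$.

{\bf Case 3: Neither of the above holds.} Choose a gap $T$ with no tripod and a component $Z$ of the graph $\N-T$, so that $|Z|$ is as small as possible over all such choices. Since $Z$ is not a tripod, some $r\in T$ has no neighbor in $Z$. Every member meeting $Z$ then lies in $Z\cup(T\sm r)$.

We claim that every gap $T'$ meeting $Z$ has a tripod. Suppose that $T'$ has none. We know that $r\notin T'$, so let $R$ be the component of $\N-T'$ containing $r$. It contains $T\sm T'$, and it contains a neighbor of each vertex of $T\cap T'$. As $R$ is not a tripod of $T'$, some $z\in T'\cap Z$ has no neighbor in $R$. Since Case~2 fails, $z$ has a neighbor $w\notin T'$. The component of $w$ in $\N-T'$ is not $R$, so it avoids $T$. It is adjacent to $z$, so it lies in $Z\sm z$. This contradicts the choice of $Z$.

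Hence the gaps meeting $Z$ are disjoint from one another and from $T$, and so they lie in $Z$. Put $V'=V\sm Z$. For a member $A$ meeting $Z$, the set $A\cap V'=A\cap T$ is empty or is a member contained in $T\sm r$. Now apply Lemma~\ref{lem:attach}, with $P$ and $Q$ the two vertices of $T\sm r$.
\end{proof}

\begin{lemma}\label{lem:gaps}
Let $\C$ be a code with no local obstructions whose nerve satisfies $(*)$. Then every gap of $L(\C)$ is both a path and a free triangle.
\end{lemma}

\begin{proof}
Let $A$ be a gap, and let $T\supseteq A$ be a facet of the nerve. All facets are members. If $T$ were not free, each $T\sm v$ would be the intersection of $T$ with another facet. Then every nonempty subset of $T$ would be a member, and $K_A$ would be the boundary of a simplex. This contradicts Lemma~\ref{lem:dictionary}(a). So $T$ is free and $|T|\le3$. Since $K_A$ is contractible, $A=T$ is a path.
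\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(2)]
One direction is Lemma~\ref{lem:prior}(a). For the other, Lemma~\ref{lem:gaps} shows that Proposition~\ref{prop:walls} applies to the pattern of the code. So the code is convex by Lemma~\ref{lem:model}.
\end{proof}

\subsection{Codes with five maximal codewords}\label{sec:five}

We begin with the exception. Its proof forces points to lie in order on segments, in the spirit of~\cite{order}. A similar crossing of segments is used for a different code in~\cite[Theorem~4.4]{Liu}.

\begin{ex}[$\B$ is not tame]\label{ex:B}
Consider the code
\[
\{\mathbf{1345},\mathbf{127},\mathbf{1238},\mathbf{468},\mathbf{4567},12,13,45,46,7,8,\varnothing\},
\]
with maximal codewords $F_0,\dots,F_4$ in this order. Its pattern consists of all nonempty faces of $\B$ except $01$ and $03$. The gaps are $\pth120$ and $\pth043$, so there are no local obstructions.

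Suppose there is a model, and choose $p_v\in W_v$ for $v=0,1,3$. The segment $[p_0,p_1]$ is covered by $W_{02}$ and $W_{12}$ and meets both, so it contains a point $p_2\in W_2$. Likewise, $[p_0,p_3]$ contains a point $p_4\in W_4$. In the possibly degenerate triangle $p_0p_1p_3$, the segments $[p_1,p_4]\subseteq W_{14}$ and $[p_2,p_3]\subseteq W_{23}$ must meet. This contradicts (M1). By Lemma~\ref{lem:model}, the code is not convex.
\end{ex}

The next models use sectors, as in~\cite[Figure~2.1]{Cruz}.

\begin{ex}[Sectors]\label{ex:sectors}
Let $k=4$ or $5$. Take as members the vertices and edges of a cycle $v_1,\dots,v_k$, together with the gaps $\pth{v_{i-1}}{v_i}{v_{i+1}}$ for $1<i<k$. Assign to the member $\{v_i,v_{i+1},\dots,v_j\}$ the open planar sector between the angles $(72i-1)^\circ$ and $(72j+1)^\circ$. Assign to $v_kv_1$ the sector between $(72k-1)^\circ$ and $433^\circ$. Each sector has angle at most $146^\circ$, and together they form a model.
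\end{ex}

\begin{proof}[Proof of Theorem~\ref{thm:five}]
Necessity follows from Theorem~\ref{thm:main}(1) and Example~\ref{ex:B}. Conversely, let $\N\not\cong\B$ satisfy $(*)$, and let $L$ be the pattern of a code with nerve $\N$ and no local obstructions. We need a model of $L$. By Lemma~\ref{lem:gaps} and Proposition~\ref{prop:walls}, we may assume that there are at least two gaps and that some gap $T$ has a tripod.

Since $T$ has no apex, the tripod consists of two adjacent vertices. Each of them is non-adjacent to some vertex of $T$, and not to the same one. So we can label the vertices $0,\dots,4$ in such a way that $13$ and $24$ are not edges, while the \emph{rim edges} $12,23,34,14$ are. Thus $\N$ is a subcomplex of the cone $\Gamma$ with facets $012,023,034,014$. The chord of a gap lies in no other facet of $\N$, since a facet containing the chord contains the gap.

{\bf Case 1: Every gap has middle $0$.} Choose two gaps. Their chords are rim edges, and deleting these splits the rim into two arcs. Let $V'$ and $V''$ be these arcs, each with $0$ added. A member meeting both arcs is one of the two chosen gaps. Each of $V'$ and $V''$ has at most four vertices, so Proposition~\ref{prop:walls} applies to $L[V']$ and $L[V'']$. Now use Lemma~\ref{lem:vertex}.

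{\bf Case 2: Some gap has its middle on the rim.} By symmetry it is $\pth120$. Then $014\notin\N$ and $02\in L$. The other gaps are therefore among
\[
\pth023,\qquad\pth203,\qquad\pth304,\qquad\pth034,\qquad\pth043.
\]
If $03$ is a chord, then only one of $023$ and $034$ is a face. So $\pth043$ would give $\N=\B$, and $\pth023$ excludes any further gap. There are thus two ways to have three gaps. If the other two are $\pth203$ and $\pth304$, use Lemma~\ref{lem:vertex} with $V'=0124$ and $V''=03$, together with Proposition~\ref{prop:walls}. If they are $\pth203$ and $\pth034$, use Example~\ref{ex:sectors} with the cycle $1,2,0,3,4$.

Four possibilities with exactly two gaps remain. Enlarge $L$ to consist of the two gaps and all nonempty faces of $\Gamma$ that contain no chord. A model of this pattern restricts to a model of the original one. Define $W_A$ by the inequalities in Table~\ref{tab:models}, where $s$ is the sum of the three coordinates.

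\begin{table}[ht]
\begin{tabular}{|c|c|l|l|}\hline
Row & Second gap & Ambient set & Inequalities defining $W_A$\\ \hline
1 & $\pth023$ & $x_0,x_1,x_3>0$, $s<10$ & $s>9$ if $4\notin A$;\quad $x_j<6$ if $j\notin A$;\\
 & & & $x_j<1$ if $j,2\notin A$\\ \hline
2 & $\pth203$ & $x_1,x_3,x_4>0$ & $s>9$ if $0,2\notin A$;\quad $x_j<1$ if $j\notin A$;\\
 & & & $x_1>x_3$ if $A\subseteq12$;\quad $x_3>x_1$ if $A\subseteq034$\\ \hline
3 & $\pth304$ & $(x,y)\in\R^2$ & $x>-1$ if $4\notin A$;\quad $x<1$ if $3\notin A$;\\
 & & & $x+y<5$ if $1\notin A$;\quad $y<1$ if $A\subseteq034$;\\
 & & & $x+y>4$ if $A\subseteq123$;\quad $y-x>8$ if $A\subseteq14$\\ \hline
4 & $\pth034$ & $(x,y)\in\R^2$ & $y<1$ if $A\subseteq012$;\quad $x<1$ if $A\subseteq034$;\\
 & & & $x+y>4$ if $0\notin A$;\quad $x+y<5$ if $A\subseteq023$;\\
 & & & $x+y>6$ if $A\subseteq14$\\ \hline
\end{tabular}
\medskip
\caption{Models for the gap $\pth120$ together with one other gap.}
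\label{tab:models}
\end{table}

In each row the sets $W_v$ are nonempty, and $W_A\subseteq W_B$ when $A\subseteq B$. For each gap $\pth abc$, the sets $W_{ab}$ and $W_{bc}$ are cut from $W_{abc}$ by one further inequality each, and these two cannot both fail on $W_{abc}$. This gives (M2).

For (M1), suppose first that $A\cap B\ne\varnothing$. Every inequality for $A\cap B$ is then one for $A$ or $B$, with three exceptions. These are $x_1>x_3$ for $14\cap012$ in row~2, $x+y>4$ for $14\cap012$ in row~3, and $x+y<5$ for $012\cap034$ in row~4. Each follows from the inequalities for $A$ and $B$.

Now suppose that $A\cap B=\varnothing$. We check that the inequalities are inconsistent.
\begin{itemize}
\item In row~1, we have $s>9$, all coordinates are below $6$, and two of them are below $1$.
\item In row~2, if both members meet $02$, then $x_1>x_3$ and $x_3>x_1$. Otherwise $s>9$ and all coordinates are below $1$.
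\item In row~3, the maximal disjoint pairs are $(12,034)$, $(23,04)$, $(012,3)$, $(14,023)$, and $(012,4)$. The first three require $x,y<1$ and $x+y>4$. The last two require $x>-1$, $y-x>8$, and $x+y<5$.
\item In row~4, the maximal disjoint pairs are $(12,034)$, $(34,012)$, $(23,0)$, and $(14,023)$. The first three require $x,y<1$ and $x+y>4$. The last requires $6<x+y<5$.\qedhere
\end{itemize}
\end{proof}

\subsection{Codes with four maximal codewords}\label{sec:four}

Here $L=L(\C)$ and $|V|=4$. Let $L^-$ be $L$ with the member $V$ removed, if it is present, and let $K$ be the nerve of $L^-$. If $K$ is contractible, its Euler characteristic shows that it has three more edges than triangles. It is then a tree, a triangle with a pendant edge, the union of two triangles, or the union of three triangles with a common vertex.

\begin{proof}[Proof of Theorem~\ref{thm:four}(1)]
By Lemma~\ref{lem:prior}(c) we may assume that $\C$ is minimal. Then a three-element member is a gap exactly when it contains exactly two two-element members. It suffices to find a model of $L^-$ whose union is convex if $K$ is contractible. Indeed, when $V\in L$, we take $W_V$ to be this union if $V$ is a gap, and the whole space otherwise.

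Call $c$ a \emph{leaf} if there is a member $bc$ such that every member of $L^-$ containing $c$ is $c$, $bc$, or a path with middle $b$.

{\bf Case 1: There is a leaf $c$.} The three-vertex pattern $L[V\sm c]$ has a wall system that is covering if its nerve is contractible. To see this, use Lemma~\ref{lem:vertex} if it has exactly two two-element members, and Example~\ref{ex:base} otherwise. Every facet of $K$ containing $c$ contains $b$, so $K$ collapses onto the nerve of $L[V\sm c]$. Now apply Lemma~\ref{lem:vertex} with $V'=V\sm c$ and $V''=bc$.

{\bf Case 2: There is no leaf, and $L^-$ has no gaps.} By Example~\ref{ex:base} we may assume that $K$ is contractible. As there is no leaf, $K$ is the union of two or three triangles. With three triangles, the three pairs at the common vertex would be members. Since there are no gaps, so would the other three, contradicting $e\le4$.

So $K$ has facets $abc$ and $abd$, and $ab\in L$. Either both or neither of $ac,bc$ are members, and the same holds for $ad,bd$. Since $e\le4$, we may assume that $ac,bc\notin L$. In the plane $x_a+x_b+x_d=1$, put
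\[
W_c=\{x_d<0\},\qquad W_{abc}=\{x_d<\tfrac14\},\qquad W_A=\{x_d>0,\ x_v<\tfrac14\text{ for }v\in abd\sm A\}\quad(A\subseteq abd).
\]
This is a model whose union is the plane.

{\bf Case 3: There is no leaf, and $L^-$ has a gap $\pth abc$.} Note that $acd\notin L$. If $bd\in L$, then $ad,cd\in L$ because $a$ and $c$ are not leaves. This would give $e=5$. So $bd\notin L$, and $abd$ and $bcd$ are not both members. By symmetry assume that $abd\notin L$.

As there is no leaf, $ad$ is a member, and so is at least one of $cd$ and $bcd$. The edge $ad$ of $K$ lies on a cycle and in no triangle, so $K$ is not contractible. If both $cd$ and $bcd$ are members, then $\pth bcd$ is a gap and Example~\ref{ex:sectors} applies. Otherwise, apply Lemma~\ref{lem:attach} with $Z=d$, $P=a$, and $Q=c$ or $Q=bc$. The required wall system for $L[abc]$ comes from Lemma~\ref{lem:vertex}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:four}(2)]
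By Lemmas~\ref{lem:prior}(d) and~\ref{lem:model}, it suffices to show that $L$ has no model if it has a gap. If $\pth abc$ is a gap, then the five pairs other than $ac$ are members, and Lemma~\ref{lem:nomodel}(a) applies. Otherwise $V$ is a gap, and $K=K_V$ is contractible with at least five edges.

Suppose that $K$ is the union of three triangles with common vertex $b$. The three pairs containing $b$ are members. So are at least two of the other pairs, and these share a vertex $a$. Lemma~\ref{lem:nomodel}(b) applies.

Finally, suppose that $K$ has facets $abc$ and $abd$. Its five edges are all members. In a model, a segment from $W_c$ to $W_d$ lies in $W_V=W_{abc}\cup W_{abd}$, so it contains a point $q\in W_{ab}$. Lemma~\ref{lem:support}, with $B=ab$ and the members $ac$ and $ad$, gives $q\in W_a$. With the members $bc$ and $bd$, it gives $q\in W_b$. This contradicts (M1).
\end{proof}

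\section{Discussion}\label{sec:discussion}

The 15 nerves of~\cite{Ahmed} are the four-vertex members of the largest minor-closed class of tame complexes. Tameness itself is not closed even under taking subcomplexes, since L27 is tame and contains L24. This is why condition $(*)$ refers to free facets.

Our results leave tameness undecided only for complexes on at least six vertices that satisfy $(*)$ and in which a free triangle with a tripod meets another free triangle. Example~\ref{ex:B} shows the difficulty: overlapping paths force points into a common plane, where other members may have to cross. It would be interesting to characterize tameness when the free triangles are glued at vertices in a tree-like way.

For four maximal codewords, Theorem~\ref{thm:four} and Lemma~\ref{lem:prior}(c) identify exactly the complexes $\Delta(\C)$ on which local obstructions decide convexity. For each of the other complexes the minimal code is non-convex, and we have not determined which additional codewords make it convex.

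\end{document}
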